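# Consistency of the time-varying dynamic network estimator: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying dynamic network (TVDN) method of Jiang et al. (2022) estimates spatial features of brain signals by averaging truncated local least-squares matrices. Its consistency theorem asserts the rate $h^2r+d\sqrt{N/n}$, for bandwidth $h$, rank $r$, dimension $d$, $N$ spline knots and $n$ observations. We show that this theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected theorem, based on one exact identity.

With equally spaced observations, uniform mean-square spline bounds, $N^3=O(n)$ and a bandwidth that is not too small, we recover the published rate in two settings. The first keeps the published threshold. It requires well-conditioned local Gram matrices, which as $h\to0$ means a signal of rank one, and averaging over long intervals that end away from the switches. The second allows a fixed signal of any rank. It requires a lower threshold, windows that avoid the switches, and segments that each span the signal space. The rate passes to eigenvectors under a spectral gap and a well-conditioned eigenbasis.

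**Keywords:** Brain state switch; Dynamic functional connectivity; Kernel regression; Statistical consistency; Truncated inverse

## 1. Introduction

Functional connectivity in the resting brain changes during a recording, and a model for it must separate what is stable from what switches. The TVDN model does so with a linear differential equation whose coefficient matrix has fixed eigenvectors and piecewise constant eigenvalues. The eigenvectors are estimated by smoothing the data, fitting the equation in kernel windows, and averaging the fits. Theorem 1 of Jiang et al. (2022, Appendix E.2) is the theoretical support for this procedure. We know of no other proof of it, and of no published correction.

A difficulty is that a smooth trajectory is almost straight in a short window. The eigenvalues of its local Gram matrix are typically of orders $1,h^2,h^4,\dots$, whereas the published truncation threshold is at least of order $h^2$. Truncation can therefore remove signal together with noise. We use this to construct a system that satisfies the published hypotheses and for which the estimator is inconsistent.

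We thus fall short of proving the published statement, and necessarily so. We prove instead a bound that displays the missing conditioning factor, and we deduce the published rate under the additional assumptions listed in Corollary 1. Section 2 sets out the estimator, Section 3 gives the counterexamples and summarizes the corrected result, and Appendix A contains its statement and proof. No lemma of Jiang et al. is used.

## 2. Materials and methods

### 2.1. Time-varying dynamic network

At times $t_j=j/n$, $j=1,\dots,n$, we observe $Y_j=X(t_j)+\epsilon_j\in\mathbb R^d$. The signal $X$ is continuous and nonzero, and

$$X'(t)=A(t)X(t),\qquad A(t)=U\Lambda(t)U^{-1},\qquad \operatorname{rank}A(t)\le r .$$

The diagonal matrix $\Lambda(t)$ is left-continuous and is constant on the segments between finitely many switch points. At switch points and spline knots we use left derivatives. Let $P$ be the orthogonal projector onto the span of the $X(t_j)$, and let $q$ be its rank.

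### 2.2. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $M^+$ for the Moore–Penrose inverse. A subscript $j$ denotes evaluation at $t_j$. The positive constants $c,C$ may change from line to line.

The kernel $K$ is a fixed bounded symmetric density, nonincreasing on $[0,\infty)$, with finite second moment. For $1/n\le h\le1$, put $k_\ell=(nh)^{-1}K\{\ell/(nh)\}$, $\ell\in\mathbb Z$. Comparing sums with integrals gives

$$\sum_\ell k_\ell\le C,\qquad k_\ell\le\min\Big\{\frac{C}{nh},\frac1{|\ell|}\Big\},\qquad \sum_\ell k_\ell\,(\ell/n)^2\le Ch^2. \tag{1}$$

### 2.3. Estimation of the spatial features

Let $\hat X$ be the least-squares B-spline fit with $N$ interior knots, and let $e=\hat X-X$. For a threshold $b>0$, set $f(x)=1/x$ if $x>b$ and $f(x)=0$ otherwise. Applying $f$ to eigenvalues, the estimator of $A_s$ is

$$\hat A_s=\hat H_s\,f(\hat G_s),\qquad \hat H_s=\sum_{j=1}^n k_{j-s}\hat X_j'\hat X_j^T,\qquad \hat G_s=\sum_{j=1}^n k_{j-s}\hat X_j\hat X_j^T .$$

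Let $H_s,G_s$ be the same matrices with $X$ in place of $\hat X$. For a nonempty set $S\subset\{1,\dots,n\}$, the target and the error are

$$T=\frac1{|S|}\sum_{s\in S}A_sP,\qquad \mathcal E=\frac1{|S|}\sum_{s\in S}\hat A_s-T .$$

The spatial features are estimated by the eigenvectors of $T+\mathcal E$. Writing $\lambda_q$ for the $q$th largest eigenvalue, we measure local conditioning and local noise by

$$\mu=\min_{s\in S}\lambda_q(G_s),\qquad \nu_s=\sum_{j=1}^n k_{j-s}|e_j|^2 .$$

If $\mathbb E|e_j|^2\le C\delta^2$ for all $j$, then (1) gives

$$\mathbb E\nu_s\le C\delta^2,\qquad \max_s\nu_s\le k_0\sum_j|e_j|^2=O_p(\delta^2/h). \tag{2}$$

### 2.4. The published theorem

Conditions (A1)–(A6) of Jiang et al. require:

- a second-order kernel with $h\to0$;
- a bounded, differentiable signal that is well approximated by splines;
- quasi-uniform knots, with $N\to\infty$ and $N\log n/n\to0$;
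- $\|A\|$ times each segment length to be at most one.

Their theorem also assumes $q\le r$ and $|S|=O(n)$. It supposes that $e(t)$ and $e'(t)$ equal their Gaussian noise parts up to factors $1+o_p(1)$, with coordinates of orders $\sqrt{N/n}$ and $\sqrt{N^3/n}$. It asserts that, for some $C_0>0$ and the threshold $b_0=C_0h^2(r+d\sqrt{N/n})$,

$$\|\mathcal E\|_F=O_p\big(h^2r+d\sqrt{N/n}\big), \tag{3}$$

with the same rate for the first $r$ eigenvectors.

Where the printed statement is incomplete or disagrees with its proof, we follow the proof. The threshold comes from their Section 2.3.3 and Eq. (11), and the derivative scaling from their Eqs. (9)–(10). The eigenvector rate comes from the last line of their proof, which has $n^{-1/2}$ where the statement has $n^{-1}$.

## 3. Results

### 3.1. Counterexamples

Take independent $N(0,I_d)$ errors, the Gaussian kernel, and linear B-splines with equally spaced knots. Let $N\to\infty$ through odd integers, with $n=(N+1)^4$ and $h=n^{-1/20}$. For fixed $d$, the right side of (3) is then $O(h^2)$.

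**Proposition 1.**

(a) *Fix $d\ge3$, and let $A=\frac13\operatorname{diag}(1,2,3,0,\dots,0)$ and $X(0)=(1,1,1,0,\dots,0)^T$. All the published hypotheses hold, with $q=r=3$. Yet for $b=b_0$, every $C_0>0$ and every $S$,*
$$\|\mathcal E\|_F\ge 2/7-o_p(1).$$

(b) *Let $d=1$, $X(0)=1$, $A=1$ on $[0,1/2]$ and $A=0$ on $(1/2,1]$, and let $S=\{s:t_s\le1/2\}$. The published hypotheses hold, except for differentiability at the switch. For every threshold, $|\mathcal E|\ge ch$ with probability tending to one.*

**Proof.** Only the spline hypotheses need verification. Let $B$ be the vector of hat functions and $m=n/(N+1)$. The matrix $m^{-1}\sum_jB(t_j)B(t_j)^T$ is tridiagonal. Its diagonal entries tend to $2/3$, or $1/3$ at the two ends, and its adjacent entries tend to $1/6$. By diagonal dominance, for large $m$ its eigenvalues lie in $[1/7,1]$ and its inverse has absolute row sums at most $7$. The least-squares fit is therefore uniformly bounded as an operator in the supremum norm.

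Apply this to $X$ minus its linear interpolant, noting that $1/2$ is a knot. The biases of $\hat X$ and $\hat X'$ are $O(N^{-2})$ and $O(N^{-1})$. Since $|B(t)|\asymp1$ and $|B'(t)|\asymp N$, the noise parts are Gaussian with standard deviations of exact orders

$$\delta=\sqrt{N/n}\asymp n^{-3/8}\qquad\text{and}\qquad N\delta\asymp n^{-1/8},$$

uniformly in $t$. These dominate the biases, as required.

(a) If a unit vector $w$ is orthogonal to $X_s$ and $X_s'$, then $|w^TX_j|\le C(t_j-t_s)^2$. Hence $w^T\hat G_sw\le Ch^4+2\nu_s$. The min–max principle and (2) give $\max_s\lambda_3(\hat G_s)=o_p(h^2)$. Since $b_0\ge C_0h^2$, with probability tending to one all the orthogonal projectors $\Pi_s=\hat G_sf(\hat G_s)$ have rank at most two. Now

$$\hat A_s=A\Pi_s+\sum_jk_{j-s}(e_j'-Ae_j)\hat X_j^Tf(\hat G_s),$$

and the last term has expected norm $O(N\delta/b_0)=O(n^{-1/40})$, uniformly in $s$. Because $T=A$ and $A^+A=P$,

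$$\operatorname{tr}(A^+\mathcal E)=\frac1{|S|}\sum_{s\in S}\operatorname{tr}(P\Pi_s)-3+o_p(1)\le-1+o_p(1).$$

The claim follows from the Cauchy–Schwarz inequality and $\|A^+\|_F=7/2$.

(b) Here $G_s\ge c$, and $\max_s|\hat G_s-G_s|=o_p(1)$ by (2). Thus $|\hat H_s/\hat G_s-H_s/G_s|$ has average $O_p(N\delta)=o_p(h)$ over $S$. The ratio $H_s/G_s$ is a weighted mean of the $A_j$, so it lies in $[0,1]$. It is at most $1-c$ when $1/2-h\le t_s\le1/2$. Since $\hat A_s$ is either $\hat H_s/\hat G_s$ or $0$, and $T=1$, we obtain $-\mathcal E\ge ch-o_p(h)$. ∎

Part (a) disproves the published theorem. Part (b) shows that, when switches are present, some restriction on $S$ is needed whatever the threshold.

### 3.2. The corrected rate

Suppose that the spline errors have uniform root-mean-square sizes $\delta$ and $N\delta$, and that the threshold separates signal from noise. Under the conditions of Appendix A.1, which also keep the ends of $S$ away from the switches, Theorem 1 gives

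$$\|\mathcal E\|_F=O_p\big\{\mu^{-2}(h^2+\delta+N\delta^2)\big\}.$$

When $\delta=\sqrt{Nd/n}$ and $N^3=O(n)$, this is at most the published rate times $\mu^{-2}$. A second bound covers arbitrary sets $S$, and Corollary 1 states when (3) itself follows.

### 3.3. Comparison to the published proof

The published argument expands kernel integrals in Taylor series and estimates four remainder matrices, using B-spline norm inequalities. Three of its steps are unjustified. Eq. (8) differentiates the step function $A$ twice, Eq. (11) assumes that truncation retains every signal direction, and Eq. (13) treats $G_s^+$ as bounded.

Our proof splits the error exactly into three terms. The first is handled by the Cauchy–Schwarz inequality, the second by summation by parts, and the third by pairing indices across a switch. It needs no kernel expansion, no Gaussian representation and no B-spline basis calculation.

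## 4. Discussion and conclusion

The published rate depends on the conditioning of the local Gram matrices. For signals of rank at least two, shrinking the window worsens that conditioning. Within a segment, moreover, a wide window causes no smoothing bias, because $A$ is constant there. This is why a fixed bandwidth gives the best rate in Corollary 1(b).

### 4.1. Related methods

The model, the estimator and the rate (3) are due to Jiang et al. (2022), who also use averaging over $s$ to reduce the derivative noise. Fitting a differential equation to a smoothed trajectory goes back at least to Varah (1982). Removing derivative noise by integration by parts is an idea from Brunel (2008) and Gugushvili and Klaassen (2012), and our summation by parts is its discrete form.

The matrix Lipschitz inequality in Lemma 1 is known (Kittaneh, 1985), and we include its short proof. Local singular values of smooth curves were analyzed by Álvarez-Vizoso et al. (2015). The spanning condition in Proposition 2 is the single-trajectory identifiability condition of Stanhope et al. (2014), applied within the signal space. The eigenvector argument is standard.

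### 4.2. Limitations and future directions

Like Jiang et al., we assume the spline error rates, although we require them uniformly in $t$. We do not claim that the powers of $\mu$ or the bandwidth restrictions are sharp. For $q\ge2$, our bounds give no convergence when a fixed proportion of some window's weight lies across a switch. Selecting switch-free windows from the data would be a natural next step. Our counterexamples concern the matrix bound (3), and they say nothing about the empirical findings of Jiang et al.

## Appendix A. Statistical consistency

### A.1. Regularity conditions

All quantities may depend on $n$ unless the model is said to be fixed. Constants depend only on $K$, the spline order and the constants in the hypotheses. In particular, they do not otherwise depend on $d$, $r$ or $q$.

**C1.** The quantities $\sup_t|X(t)|$ and $\sup_t\|A(t)\|$ and the number of switch points are bounded.

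**C2.** The fit $\hat X$ is a continuous spline of fixed order, with $1\le N\le n$ and knot spacings of order $1/N$. For some $\delta\ge\sqrt{N/n}$,
$$\sup_t\mathbb E|e(t)|^2\le C\delta^2,\qquad \sup_t\mathbb E|e'(t)|^2\le CN^2\delta^2 .$$

**C3.** The threshold satisfies $b\le\mu/9$ and $\delta^2=o(hb)$.

**C4.** The set $S$ indexes the times in a union of boundedly many intervals, and $|S|\ge cn$. Every switch point is at least a fixed distance $\eta>0$ from $0$, $1$ and the endpoints of these intervals.

With $\delta=\sqrt{Nd/n}$, C2 is the uniform mean-square form of the published spline hypothesis. It is compatible with unknown switch points. For a fixed model, the calculation in Proposition 1 gives biases $O(1/N)$ and $O(1)$ wherever the switches lie, so C2 holds for those linear splines when $N\asymp n^{1/3}$.

### A.2. Theorem of the statistical consistency

Proposition 2 describes the size of $\mu$ and is needed only for Corollary 1. The proof of Theorem 1 uses only Lemma 1.

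**Proposition 2.** *Assume C1.*

(a) *If $q=1$ and $|X(0)|\ge c$, then $\mu\ge c'$ for a constant $c'>0$. If $q\ge2$, then $\mu\le Ch^2$.*

(b) *Suppose that the model is fixed and that, on each segment, $X$ spans the same space as on $[0,1]$. Then $\mu\ge ch^{2q-2}$ whenever $h$ is sufficiently small and $nh$ is sufficiently large.*

**Proof.** (a) If $q=1$, then $\lambda_1(G_s)=\sum_jk_{j-s}|X_j|^2$. The weights have total at least $c$, and $|X(t)|\ge e^{-C}|X(0)|$. If $q\ge2$, take a unit vector $w\perp X_s$ in the range of $P$. Then $|w^TX_j|\le C|t_j-t_s|$, and (1) gives $w^TG_sw\le Ch^2$.

(b) For large $n$, the range of $P$ is the span of the whole trajectory. On a closed segment with coefficient $A$, the vectors $A^iX(t)$, $0\le i<q$, form a basis of this space for every $t$. By compactness, $\max_{i<q}|w^TA^iX(t)|\ge c$ for all such $t$ and all unit $w$ in the space.

Choose $a>0$ with $K(a)>0$. For small $h$, the segment containing $t_s$ extends more than $ah$ to one side of $t_s$. On that side,

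$$w^TX(t_s\pm hu)=p(u)+O(h^q),\qquad 0\le u\le a,$$

where $p$ is a polynomial of degree less than $q$ with a coefficient of size at least $ch^{q-1}$. The corresponding weights are at least $K(a)/(nh)$. As $nh\to\infty$, the Riemann sums of $p^2$ converge to a positive definite quadratic form in the coefficients. Hence $w^TG_sw\ge ch^{2q-2}-Ch^{2q}$. ∎

**Lemma 1.** *Suppose that $b\le\mu/9$, and let $s,s'\in S$. Then $f(G_s)=G_s^+$, $G_sG_s^+=P$, $\|G_s^+\|\le1/\mu$, and*
$$\|G_{s'}^+-G_s^+\|_F\le7\mu^{-2}\|G_{s'}-G_s\|_F .$$
*If also $\nu_s\le b$, then*
$$\|f(\hat G_s)-G_s^+\|_F\le7\mu^{-2}\|\hat G_s-G_s\|_F .$$

**Proof.** The matrix $G_s$ has the same range as $P$, and its nonzero eigenvalues are at least $\mu$. This gives the first three claims.

The matrices with columns $k_{j-s}^{1/2}X_j$ and $k_{j-s}^{1/2}\hat X_j$ differ in norm by at most $\sqrt{\nu_s}$, and so do their corresponding singular values. If $\nu_s\le b$, the spectrum of $\hat G_s$ therefore lies in $[0,b]\cup[4\mu/9,\infty)$. The spectra of $G_s$ and $G_{s'}$ lie there too. On this set, $f$ is Lipschitz with constant $7\mu^{-2}$.

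Finally, let $M,M'$ be symmetric matrices with eigenpairs $(x,u)$ and $(y,v)$. Then

$$u^T\{f(M)-f(M')\}v=\{f(x)-f(y)\}\,u^Tv,\qquad u^T(M-M')v=(x-y)\,u^Tv.$$

Squaring and summing over orthonormal eigenbases proves both inequalities. ∎

**Theorem 1.** *Assume C1–C3, and put $\varepsilon=\delta(1+N\delta)$.*

(a) *If C4 holds, then $\|\mathcal E\|_F=O_p\{\mu^{-2}(h^2+\varepsilon)\}$.*

(b) *For any nonempty $S$, $\|\mathcal E\|_F=O_p\{\mu^{-2}(\omega+\varepsilon/h)\}$, where*
$$\omega=\max_{s\in S}\sum_{j=1}^n k_{j-s}\,\mathbf 1\{A_jP\ne A_sP\}$$
*is the largest kernel weight placed across a switch.*

(c) *Suppose that $T=V\operatorname{diag}(\zeta_1,\dots,\zeta_d)V^{-1}$ with $\|V\|,\|V^{-1}\|\le C$. Suppose that each of $\zeta_1,\dots,\zeta_p$ is simple and at least a fixed distance $\gamma>0$ from the other eigenvalues. Whenever $\|\mathcal E\|_F$ is below a sufficiently small constant, the corresponding eigenvectors $\hat U_p$ of $T+\mathcal E$, suitably scaled, satisfy*
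$$\|\hat U_p-V_p\|_F\le C\|\mathcal E\|_F,$$
*where $V_p$ consists of the first $p$ columns of $V$.*

**Proof.** By (2) and C3, the event $\max_s\nu_s\le b$ has probability tending to one. Note also that $b\le\mu\le C$. Substituting $\hat X_j=X_j+e_j$, $\hat X_j'=A_jX_j+e_j'$ and $P=G_sG_s^+$ gives the identity

$$\hat A_s-A_sP=R_s+\sum_jk_{j-s}\,e_j'X_j^TG_s^++\sum_jk_{j-s}(A_j-A_s)X_jX_j^TG_s^+, \tag{4}$$

where

$$R_s=\hat H_s\{f(\hat G_s)-G_s^+\}+\sum_jk_{j-s}\hat X_j'e_j^TG_s^+ .$$

We bound the averages of the three terms in (4).

*The remainder.* Let $\alpha_s=\sum_jk_{j-s}|\hat X_j'|^2$, so that $\mathbb E\alpha_s\le C(1+N\delta)^2$. On the event above, the Cauchy–Schwarz inequality gives $\|\hat H_s\|_F\le C\sqrt{\alpha_s}$ and $\|\hat G_s-G_s\|_F\le C\sqrt{\nu_s}$. By Lemma 1,

$$\|R_s\|_F\le C\mu^{-2}\sqrt{\alpha_s\nu_s}.$$

Since $\mathbb E\sqrt{\alpha_s\nu_s}\le C\varepsilon$, the average of $R_s$ is $O_p(\mu^{-2}\varepsilon)$.

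*The derivative noise.* Extend $X_j$ by zero outside $\{1,\dots,n\}$, and put $Q_j=X_jX_j^T$. Put $F_s=G_s^+$ for $s\in S$ and $F_s=0$ otherwise. Write $*$ for convolution on $\mathbb Z$, so that $G=k*Q$, and write $\mathrm{TV}$ for total variation. For $F$ and $k*F$ we measure variation in operator norm, and for $Q$ and $G$ in Frobenius norm.

Let $\Psi_j=(k*F)_jX_j$ and $Z_j=\sum_{i=1}^je_i'$. Summing the second term of (4) over $S$, and then summing by parts, gives

$$\sum_{j=1}^ne_j'\Psi_j^T=\sum_{j=1}^nZ_j(\Psi_j-\Psi_{j+1})^T. \tag{5}$$

As $Z_j/n$ is a Riemann sum, $|Z_j-n\{e(t_j)-e(0)\}|\le\mathrm{TV}(e')$. By C1, $\mathrm{TV}(X')\le C$. On each knot interval $\hat X'$ is a polynomial of fixed degree, so its supremum and variation there are at most $CN$ times its $L^1$ norm there. Thus $\mathrm{TV}(\hat X')\le CN\int_0^1|\hat X'|$. Using $N/n\le\delta$, we get

$$\mathbb E|Z_j|\le Cn\delta+CN(1+N\delta)\le Cn\varepsilon .$$

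The sequence $\Psi$ is deterministic. The sequence $X_j$ is bounded with bounded variation, and $k*F$ vanishes at infinity, so $\mathrm{TV}(\Psi)\le C\,\mathrm{TV}(k*F)$. The expected norm of (5) is therefore at most $Cn\varepsilon\,\mathrm{TV}(k*F)$.

Under C4, Lemma 1 and $\mathrm{TV}(G)\le C\,\mathrm{TV}(Q)\le C$ give

$$\mathrm{TV}(k*F)\le C\,\mathrm{TV}(F)\le C\{\mu^{-1}+\mu^{-2}\mathrm{TV}(G)\}\le C\mu^{-2}.$$

For arbitrary $S$, we use instead

$$\mathrm{TV}(k*F)\le\mathrm{TV}(k)\sum_s\|F_s\|\le 2k_0|S|/\mu .$$

After division by $|S|$, the second term of (4) contributes $O_p(\mu^{-2}\varepsilon)$ in case (a) and $O_p\{\varepsilon/(h\mu)\}$ in case (b).

*The bias.* Since $X_j=PX_j$, the third term of (4) has norm at most $C\omega/\mu$. This proves (b).

For (a), let $\Delta_\theta$ be the jump of $A$ at a switch point $\theta$. Pairing $(s,j)$ with $(j,s)$, the sum of the third term over $S$ equals

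$$\sum_\theta\Delta_\theta\sum_{s/n\le\theta<j/n}k_{j-s}\,(Q_jF_s-Q_sF_j). \tag{6}$$

We claim that every pair in this sum satisfies

$$\|Q_jF_s-Q_sF_j\|_F\le C\mu^{-2}(j-s)/n. \tag{7}$$

If $j-s\ge n\eta/2$, this follows from $\|F\|\le1/\mu$. Otherwise, C4 shows that the indices from $s$ to $j$ lie all inside $S$ or all outside it, and are at least $n\eta/2$ from $0$ and $n$. The increments of $Q$ are $O(1/n)$, apart from its two end jumps. These jumps enter $G_{i+1}-G_i$ with weights $k_i$ and $k_{n-i}$, which are $O(1/n)$ by (1). Hence both $Q$ and $G$ have increments $O(1/n)$ between $s$ and $j$, and Lemma 1 gives (7).

For each switch, exactly $\ell$ pairs have $j-s=\ell$. By (1), the norm of (6) is at most

$$C\mu^{-2}\sum_{\ell\ge1}k_\ell\,\ell^2/n\le C\mu^{-2}nh^2 .$$

Division by $|S|\ge cn$ proves (a).

*The eigenvectors.* Put $L=V^{-1}\mathcal EV$ and suppose that $\|L\|_F<\gamma/4$. Every eigenvalue of $\operatorname{diag}(\zeta)+xL$, $0\le x\le1$, lies within $\|L\|$ of some $\zeta_i$ (Bauer and Fike, 1960). By continuity in $x$, for each $i\le p$ exactly one eigenvalue of $\operatorname{diag}(\zeta)+L$ lies that close to $\zeta_i$. Let $w_i$ be its eigenvector.

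By the eigenvalue equation, the coordinates of $w_i$ other than the $i$th have joint norm at most $2|Lw_i|/\gamma\le|w_i|/2$. We may therefore scale the $i$th coordinate to one. Let $W=(w_1,\dots,w_p)$, and let $J$ consist of the first $p$ columns of the identity. Then

$$\|W-J\|_F\le\frac2\gamma\|LW\|_F\le\frac2\gamma\|L\|_F\,(1+\|W-J\|_F).$$

Hence $\|W-J\|_F\le4\|L\|_F/\gamma$. Taking $\hat U_p=VW$ proves (c). ∎

**Corollary 1.** *Assume C1 and C2, with $\delta=\sqrt{Nd/n}$ and $N^3=O(n)$.*

(a) *Suppose that C4 holds, $\mu\ge c$, $b=b_0\to0$ and $\delta^2=o(h^3)$. Then (3) holds. The condition on $\mu$ is automatic if $q=1$ and $|X(0)|\ge c$.*

(b) *Suppose that the model is fixed, that each segment spans the signal space as in Proposition 2(b), and that $\omega=0$. The rank $q$ and the set $S$ are otherwise arbitrary. If $h\to0$, $\delta=O(h^{4q-1})$ and $b=h^{2q-1}$, then (3) holds. If instead $h$ is fixed and sufficiently small and $b=\delta$, then $\|\mathcal E\|_F=O_p(\sqrt{N/n})$.*

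*Under the hypotheses of Theorem 1(c), each of these rates also holds for the eigenvectors, provided that it tends to zero.*

**Proof.** We have $\varepsilon=\sqrt{Nd/n}+N^2d/n\le Cd\sqrt{N/n}$. In (a), C3 holds for large $n$ because $C_0h^2\le b_0\to0$, and Theorem 1(a) applies. In (b), Proposition 2 gives $\mu\ge ch^{2q-2}$, so C3 holds for large $n$ under either choice of tuning. Theorem 1(b) then gives $\|\mathcal E\|_F=O_p(\delta h^{3-4q})$. This is $O_p(h^2)$ in the first case and $O_p(\delta)$ in the second. ∎

**Remark 1.** The published conditions require $X$ to be continuously differentiable. If $u_i$ are the columns of $U$, then

$$X(t)=\sum_ic_i\exp\Big\{\int_0^t\Lambda_{ii}\Big\}u_i ,$$

so continuity of $X'$ forces $\Lambda_{ii}$ to be constant whenever $c_i\ne0$. Thus $A(t)P$ is constant and $X(t)=e^{tA(0)}X(0)$. It follows that $\omega=0$ for every $S$ and, by analyticity, that every segment spans the signal space.

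For a fixed model in this class, the structural assumptions of Corollary 1(b) are therefore automatic. Given C2 and $N^3=O(n)$, the published bound (3) holds for every rank and every averaging set once the threshold is lowered and the bandwidth decreases slowly enough. Proposition 1(a) shows that it can fail with the published threshold.
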